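\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{fullpage}

\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Le}[Def]{Lemma}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[Waiting times are ordered by their hazard rates]{Waiting times for patterns in uniform random data are totally ordered by their hazard rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed pattern is sought in a stream of independent, uniformly distributed letters. The waiting times for different patterns are known to be stochastically ordered according to their expectations. We prove that they are even totally ordered in the hazard rate order: at every moment, given that the search is still running, it is at least as likely to end for the pattern with the smaller expectation. This holds for all alphabets with at least two letters and all pattern lengths, and it persists if occurrences are overlooked independently with a fixed probability less than one. We determine all cases of equality. For patterns of equal length we also characterize the convex order of the numbers of occurrences and the supermodular order of the occurrence indicators.
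\end{abstract}
\maketitle

\section{Problem statement}

Throughout, the data are an infinite sequence of independent letters, uniformly distributed on $\{0,\dots,L-1\}$, where $L\ge2$.

\begin{Def}[Bifices and periods]
Let $b=(b_1,\dots,b_n)$ be a word of length $n\ge1$. For $1\le i\le n-1$ put $h_i=1$ if the prefix and the suffix of $b$ of length $i$ coincide, and $h_i=0$ if not. We call $h=(h_1,\dots,h_{n-1})$ the bifix indicator of $b$, and the numbers $n-i$ with $h_i=1$ its periods. A word without periods is bifix-free.
\end{Def}

Primed symbols refer to a second word $b'$. We write $b\prec b'$ if $n<n'$, or if $n=n'$, $h\neq h'$ and $h_i<h'_i$ for the \emph{largest} $i$ with $h_i\ne h'_i$. Any two words have the same bifix indicator or are comparable under $\prec$. By Nielsen's formula \cite{Nielsen}, the expected waiting time for $b$ is $L^n+\sum_{i<n}h_iL^i$, so $b\prec b'$ says that this expectation is smaller for $b$ than for $b'$.

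\begin{Def}[Hazard rates]
Fix $0\le t<1$. An observer reads the data from left to right and overlooks each occurrence of $b$ with probability $t$, independently of everything else. Let $T$ be the position of the last letter of the first occurrence that is noticed. We put
\[
P_k=\Pr(T\le k),\qquad p_k=\Pr(T=k),\qquad \lambda_k=\Pr(T=k\mid T\ge k),
\]
and call $\lambda_k$ the hazard rate at time $k\geq1$.
\end{Def}

The classical problem is the case $t=0$. In general $1-P_k=\EE\, t^{N_k}$, where $N_k$ is the number of (possibly overlapping) occurrences of $b$ in the first $k$ letters and $0^0=1$. Repeating a letter other than $b_1$ avoids $b$, so $P_k<1$ and $\lambda_k$ is well defined.

Our main result is the following.

\begin{Th}\label{main}
Let $L\ge2$ and $0\le t<1$, and let $b,b'$ be words of lengths $n,n'\ge1$.
\begin{enumerate}[a)]
\item If $n=n'$ and $h=h'$, then $\lambda_k=\lambda'_k$ for all $k$.
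\item If $b\prec b'$, then $\lambda_k=\lambda'_k$ for $k<k_0$ and $\lambda_k>\lambda'_k$ for all $k\ge k_0$, where
\[
k_0=\begin{cases} n&\text{if } n<n',\\ 2n-\max\{i\mid h_i\ne h'_i\}&\text{if } n=n'.\end{cases}
\]
\end{enumerate}
\end{Th}

Part a) is standard. Since $1-P_k=\prod_{j\le k}(1-\lambda_j)$, part b) says that the quotient $(1-P'_k)/(1-P_k)$ equals $1$ before time $k_0$ and \emph{increases strictly at every step} from then on. Thus $T$ is smaller than $T'$ in the hazard rate order \cite{SS}. The usual stochastic order only asks that this quotient be at least $1$.

The earlier results concern $t=0$. Schreiber \cite{Schreiber} proved $P_k\ge P'_k$, with strict inequality from some point on, when $n=n'$ and $h\le h'$ componentwise, $h\ne h'$. (The threshold printed there should be replaced by our $k_0$; for example, $100$ and $101$ have the same $P_4$.) The inequality $P_k\ge P'_k$ is in fact known whenever $b\prec b'$. For equal lengths it is due to Guibas and Odlyzko \cite[Section 7]{GO}, and for arbitrary lengths to Blom \cite{Blom}. See \cite{CMRW,RP} for recent treatments and \cite{DSS} for an approach by couplings.

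Two refinements come closest to Theorem \ref{main}. Let $a_k=L^k(1-P_k)$, which for $t=0$ is the number of words of length $k$ avoiding $b$. Eriksson \cite{Eriksson} conjectured that $a'_k>a_k$ holds from the first inequality on. This was shown for $L\ge3$ in \cite{CCM} and in general by M\aa nsson \cite{Mansson}, who proved that $a'_k-a_k$ grows at least by the factor $L-1$ in each step. Theorem \ref{main} b) replaces $L-1$ by the full growth factor $a'_k/a'_{k-1}$, which is never smaller and is close to $L$ for long words. Secondly, Bolding and Bunimovich \cite{BB} showed that $p_k-p'_k$ changes sign only once. This gives $\lambda_k\ge\lambda'_k$ up to the change of sign, but does not decide the inequality afterwards.

As an illustration, let $b\prec b'$ be sought in two independent streams. Riis and Paterson \cite{RP} observe that $b$ is the favourite in this race. By Theorem \ref{main} it is the favourite even conditionally on the duration of the race: $\Pr(T=k<T')>\Pr(T'=k<T)$ for each $k\ge k_0$.

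Neither the hazard rates need be monotone in time, nor their limits distinct. For $L=2$ and $t=0$, the rates $\lambda_2,\lambda_3,\dots$ of the words $00$ and $100$ are
\[
\tfrac14,\ \tfrac16,\ \tfrac15,\ \tfrac3{16},\ \dots\qquad\text{and}\qquad 0,\ \tfrac18,\ \tfrac17,\ \tfrac16,\ \dots,
\]
and both sequences tend to $(3-\sqrt5)/4$.

The theorem is best possible in two respects. First, the stronger likelihood ratio order fails for every pair $b\prec b'$ of equal length. Indeed, $p'_k/p_k$ equals $1$ at $k=n$, is less than $1$ at $k=k_0$, and must exceed $1$ later because both sequences sum to $1$. Second, the letters have to be equally likely. If $0$ and $1$ have probabilities $\pi_0>\pi_1>0$, choose $n$ with $\pi_0^{n+1}>2\pi_1^n$ and let $t=0$. Then a run of $n$ ones is more likely than a run of $n+1$ zeros to be found by time $n$, but less likely by time $n+1$. For biased coins, \cite{RP} gives such pairs of equal length.

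We complement Theorem \ref{main} by a much simpler result on all occurrences, which identifies what Schreiber's componentwise hypothesis gives beyond $\prec$. Let $I_j$ be the indicator of an occurrence of $b$ beginning at position $j$. A function $\varphi$ on $\{0,1\}^M$ is supermodular if
\[
\Delta_{ij}\varphi(z):=\varphi(z+\epsilon_i+\epsilon_j)-\varphi(z+\epsilon_i)-\varphi(z+\epsilon_j)+\varphi(z)\ge0
\]
whenever $i<j$ and $z_i=z_j=0$, the $\epsilon_i$ being the unit vectors.

\begin{Th}\label{counts}
Let $b$ and $b'$ have the same length.
\begin{enumerate}[a)]
\item $\EE\varphi(N_k)\le\EE\varphi(N'_k)$ holds for all $k$ and all convex $\varphi$ if and only if $h=h'$ or $b\prec b'$.
\item $\EE\varphi(I_1,\dots,I_M)\le\EE\varphi(I'_1,\dots,I'_M)$ holds for all $M$ and all supermodular $\varphi$ if and only if $h\le h'$ componentwise.
\end{enumerate}
\end{Th}

To prove Theorem \ref{main}, we derive in Section 2 a linear recursion for a multiple of $\lambda_k-\lambda'_k$. Each bifix of $b$ contributes a negative term to it. In Section 3 we show that, for sufficiently many pairs of words, the inhomogeneous term grows fast enough to outweigh these contributions. Theorem \ref{counts} is proved in Section 4.

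\section{Recursive formulas for the hazard rates}

Put $\alpha=1-t$, $a_k=L^k(1-P_k)$ and $f_k=L^kp_k$. Then $a_0=1$ and
\begin{equation}\label{step}
a_k=La_{k-1}-f_k\qquad(k\ge1).
\end{equation}
We have $f_k=0$ for $k<n$ and $f_n=\alpha$. Moreover $f_k>0$ for all $k\ge n$, since $k-n$ copies of a letter other than $b_1$, followed by $b$, form a word containing $b$ only at the end.

The next identity is classical for $t=0$, see \cite{GO}. Consider the event that $T>k$ and that the next $n$ letters form an occurrence of $b$ which is not overlooked. Splitting it according to the value $k+i$ of $T$ gives
\[
\alpha L^{-n}(1-P_k)=p_{k+n}+\sum_{i=1}^{n-1}h_i\,p_{k+i}\,\alpha L^{-(n-i)}.
\]
With the convention $h_n:=1/\alpha$, this reads
\begin{equation}\label{basic}
a_k=\sum_{i=1}^n h_if_{k+i}\qquad(k\ge0).
\end{equation}
Equations \eqref{step} and \eqref{basic} determine all $a_k$ and $f_k$ from $L,t,n$ and $h$, which proves part a) of Theorem \ref{main}.

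\begin{Le}\label{growth}
Let $n\ge2$, and let $\xi\in(\frac12,1]$ be the solution of $\xi+\xi^2+\dots+\xi^{n-1}=1$. Then $a_{k-1}\le\xi a_k$ for all $k\ge1$.
\end{Le}
\begin{proof}
For $k<n$ we have $a_k=La_{k-1}$. For $k\ge n$, equation \eqref{basic} and induction give $f_k\le a_{k-n}\le\xi^{n-1}a_{k-1}$. Hence $a_k\ge(2-\xi^{n-1})a_{k-1}=a_{k-1}/\xi$, because $1-2\xi+\xi^n=0$.
\end{proof}

Now let $b'$ be a second word, of any length. We define
\[
\rho_k=\frac{a'_k}{a_k}\quad(k\ge0),\qquad v_k=a_k(\rho_k-\rho_{k-1})\quad(k\ge1).
\]
Applying \eqref{step} to both words, we find
\begin{equation}\label{sign}
v_k=f_k\rho_{k-1}-f'_k=La'_{k-1}(\lambda_k-\lambda'_k).
\end{equation}
So our task is to determine the sign of $v_k$.

\begin{Le}\label{recursion}
For $k\ge0$ put $e_k=a'_k-\sum_{i=1}^nh_if'_{k+i}$. Then
\begin{equation}\label{rec}
\frac{v_{k+n}}{\alpha}=e_k+\sum_{j=1}^{n-1}(\beta_{k,j}-h_j)\,v_{k+j}
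\end{equation}
with coefficients satisfying $0<\beta_{k,j}\le\xi^j$.
\end{Le}
\begin{proof}
By \eqref{basic} we have $a'_k=\rho_k\sum_{i=1}^nh_if_{k+i}$. Together with \eqref{sign} this yields
\[
\sum_{i=1}^nh_iv_{k+i}=e_k+\sum_{i=1}^nh_if_{k+i}(\rho_{k+i-1}-\rho_k)
=e_k+\sum_{i=1}^nh_if_{k+i}\sum_{j=1}^{i-1}\frac{v_{k+j}}{a_{k+j}}.
\]
This is \eqref{rec} with $\beta_{k,j}=a_{k+j}^{-1}\sum_{i=j+1}^nh_if_{k+i}$. The term $i=n$ makes $\beta_{k,j}$ positive. By \eqref{basic} and Lemma \ref{growth}, $\beta_{k,j}\le a_k/a_{k+j}\le\xi^j$.
\end{proof}

\section{Power series for our problem}

We study the sequence $e_k$ through formal power series in $x$. Inequalities between series are meant coefficientwise. We write $X\sqsupseteq Y$ if $X=YZ$ for some series $Z\ge0$. This relation is transitive and is preserved when both sides are multiplied by any series. We shall repeatedly use the rule
\begin{equation}\label{rule}
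Z\ge0,\quad Z(0)=0,\quad X\ge1-Z\qquad\Longrightarrow\qquad X\sqsupseteq1-Z,
\end{equation}
which follows on multiplying $X\ge1-Z$ by $1/(1-Z)\ge0$. Put
\[
\Phi_j=1-x-\dots-x^j\quad(\Phi_0=1),\qquad
\Gamma=\frac1{1-2x+x^n}=\frac1{(1-x)\Phi_{n-1}}.
\]
Then $\Gamma\ge0$, and $\Phi_i\sqsupseteq\Phi_j$ for $i\le j$ by \eqref{rule}.

To the word $b$ we associate
\[
A=\sum_{k\ge0}a_kx^k,\qquad G=\sum_{j\ge0}f_{n+j}x^j,\qquad C=\sum_{i=1}^{n-1}h_ix^{n-i}.
\]
The exponents occurring in $C$ are the periods of $b$. Equations \eqref{step} and \eqref{basic} become $(1-Lx)A=1-x^nG$ and the first of the following formulas, and these imply the second:
\begin{equation}\label{gf}
A=(\alpha^{-1}+C)G,\qquad \frac1G=(1-Lx)(\alpha^{-1}+C)+x^n.
\end{equation}

We also need the standard decomposition of a text at consecutive occurrences, as in \cite{RS}. Let $r_j$ be the number of words $w$ of length $j\ge1$ such that $bw$ contains $b$ at the beginning, at the end, and nowhere else. Put
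\[
R=\sum_{j\ge1}r_jx^j,\qquad \Pi=\sum_{j=1}^{n-1}r_jx^j.
\]
Every $w$ for which $bw$ ends in $b$ is a concatenation of such words in exactly one way. Therefore
\begin{equation}\label{renewal}
\frac1{1-R}=1+C+\frac{x^n}{1-Lx},
\end{equation}
and in particular $0\le\Pi\le C$. Inserting \eqref{renewal} into \eqref{gf} gives
\begin{equation}\label{thinning}
G=\frac{\alpha}{1-tR}\,\hat G,\qquad\text{where}\quad \hat G=\frac{1-R}{1-Lx}
\end{equation}
is the series $G$ for $t=0$.

\begin{Le}\label{factor}
We have $G\sqsupseteq(1-\Pi)\Gamma$.
\end{Le}
\begin{proof}
The series $x^n\hat G$ counts the words that contain $b$ only at the end. For $j\ge n$, each word counted by $r_j$ is of this kind. Hence $R-\Pi\le x^n\hat G$, and
\[
(1-2x+x^n)\hat G=1-R+x^n\hat G+(L-2)x\hat G\ge1-\Pi.
\]
By \eqref{rule} we get $\hat G\sqsupseteq(1-\Pi)\Gamma$, and $G\sqsupseteq\hat G$ by \eqref{thinning}.
\end{proof}

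The next lemma provides a model series with the growth that we need.

\begin{Le}\label{model}
Let $2\le m\le n-1$, $V=x^m+\dots+x^{n-1}$ and $W=\Phi_{m-1}\Gamma$. Every series $E\sqsupseteq W$ satisfies
\[
E\ge0,\qquad(1-x)E\ge0,\qquad(1-2V)E\ge0.
\]
\end{Le}
\begin{proof}
It suffices to treat $E=W$. We have $(1-x)W=\Phi_{m-1}/\Phi_{n-1}\ge0$, and so $W\ge0$. Since $\Phi_{m-1}=\Phi_{n-1}+V$,
\[
(1-2V)\Phi_{m-1}=\Phi_{n-1}+V(1-2\Phi_{m-1}).
\]
As $m\ge2$, we have $1-2\Phi_{m-1}\ge-1+2x\ge-(1-2x+x^n)$. Multiplication by $\Gamma\geq0$ now gives $(1-2V)W\ge\frac1{1-x}-V\ge0$.
\end{proof}

Let $b\prec b'$ have the same length $n$. We denote by $d$ the smallest number that is a period of exactly one of the two words. It is a period of $b'$, and $k_0=n+d$. By \eqref{gf} for $b'$, the numbers $e_k$ of Lemma \ref{recursion} have the generating function
\begin{equation}\label{E}
E=\sum_{k\ge0}e_kx^k=(C'-C)G'.
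\end{equation}
Thus $e_d=\alpha$ and $e_k=0$ for $k<d$. We also put $e_k=0$ for $k<0$.

\begin{Def}
A pair $b\prec b'$ of words of length $n$ is admissible if $b$ has a period and, with $m$ denoting its smallest period, one of the following holds:
\begin{enumerate}[(i)]
\item $d<m$, and the periods of $b'$ are exactly the multiples of $d$ below $n$;
\item $d>m$.
\end{enumerate}
\end{Def}

\begin{Le}\label{forcing}
For an admissible pair, the sequence $e_k$ is nonnegative and nondecreasing, and
\begin{equation}\label{half}
\sum_{j=1}^{n-1}h_j\,e_{k-n+j}\le\frac{e_k}2\qquad(k\ge0).
\end{equation}
\end{Le}
\begin{proof}
If $m=1$, then $h=(1,\dots,1)$, which is incompatible with $b\prec b'$. So $2\le m\le n-1$. Inequality \eqref{half} says that $2CE\le E$, and we have $C\le V$. By Lemma \ref{model} it is therefore enough to show that $E\sqsupseteq W$.

The polynomial $Y=x^{-d}(C'-C)$ has constant term $1$, degree at most $n-1-d$ and coefficients in $\{-1,0,1\}$. By \eqref{E} and Lemma \ref{factor}, $E\sqsupseteq Y(1-\Pi')\Gamma$. It remains to prove
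\begin{equation}\label{key}
Y(1-\Pi')\sqsupseteq\Phi_{m-1}.
\end{equation}

\emph{Case (i).} Reading \eqref{renewal} for $b'$ modulo $x^n$ shows that $\Pi'=x^d$. The coefficients of $Y$ at multiples of $d$ are nonnegative, so
\[
Y\ge1-\sum_{j\ge1,\ d\nmid j}x^j=\frac{\Phi_d}{1-x^d}.
\]
By \eqref{rule} and $d\le m-1$ we obtain $Y(1-x^d)\sqsupseteq\Phi_d\sqsupseteq\Phi_{m-1}$.

\emph{Case (ii).} Here $m$ is also the smallest period of $b'$. It does not divide $d$, because $d$ is not a period of $b$. The theorem of Fine and Wilf \cite{FW} states that a word with periods $m$ and $d$ and of length at least $m+d-\gcd(m,d)$ has the period $\gcd(m,d)$. As $\gcd(m,d)<m$, it follows that $n\le m+d-2$. Hence $0\le\deg Y\le m-3$. So $m\ge3$, and $Y\sqsupseteq\Phi_{m-3}$ by \eqref{rule}. Using $\Phi_{m-3}\le1$ and $0\le\Pi'\le x^m/(1-x)$, we get
\[
\Phi_{m-3}(1-\Pi')\ge\Phi_{m-3}-\Pi'\ge\Phi_{m-1}+x^{m-2}-\frac{x^m}{1-x}
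=\Phi_{m-1}+\frac{x^{m-2}\,\Phi_2}{1-x}.
\]
Multiply this by $1/\Phi_{m-1}\ge0$. The right-hand side becomes nonnegative, since $\Phi_2\sqsupseteq\Phi_{m-1}$. Thus $\Phi_{m-3}(1-\Pi')\sqsupseteq\Phi_{m-1}$, and \eqref{key} follows.
\end{proof}

\begin{Th}[Comparison of special pairs]\label{special}
Let $b\prec b'$ have the same length $n$. Suppose that $b$ is bifix-free or that the pair is admissible. Then $\lambda_k=\lambda'_k$ for $k<n+d$ and $\lambda_k>\lambda'_k$ for $k\ge n+d$.
\end{Th}
\begin{proof}
We have $v_j=0$ for $j<n$. By \eqref{sign} we must show that $v_{k+n}=0$ for $0\le k<d$ and $v_{k+n}>0$ for $k\ge d$.

If $b$ is bifix-free, then $E=C'G'$, so $e_k>0$ for all $k\ge d$. All coefficients in \eqref{rec} are positive, and the claim follows by induction.

Let the pair be admissible, and let $l=n-m\ge1$ be the length of the longest bifix of $b$. The definition of $\xi$ gives $\sum_{j=l+1}^{n-1}\xi^j=\xi^l\sum_{j=1}^{m-1}\xi^j<\xi^l$. Therefore
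\[
\kappa:=\frac12\sum_{j=1}^{l-1}\xi^j+\sum_{j=l+1}^{n-1}\xi^j<\frac12\sum_{j=1}^{n-1}\xi^j=\frac12,
\qquad\text{and so}\qquad\gamma:=\frac1{1-\kappa}<2.
\]
By Lemma \ref{forcing} we have $e_{k-n+j}\le e_{k-m}\le e_k/2$ for $j<l$, and $e_{k-n+j}\le e_k$ for $l<j<n$. Hence
\begin{equation}\label{kappa}
\sum_{1\le j<n,\ j\ne l}\xi^je_{k-n+j}\le\kappa e_k.
\end{equation}
We prove by induction on $k>-n$ that
\begin{equation}\label{twosided}
\alpha\Bigl(1-\frac\gamma2\Bigr)e_k\le v_{k+n}\le\gamma e_k.
\end{equation}
For $k<0$ all three terms vanish. Let $k\ge0$. The induction hypothesis gives $0\le v_{k+j}\le\gamma e_{k-n+j}$ for $1\le j<n$. In \eqref{rec} the term $j=l$ is at most $0$, because $\beta_{k,l}\le1=h_l$. So \eqref{kappa} yields
\[
\frac{v_{k+n}}\alpha\le e_k+\gamma\sum_{1\le j<n,\ j\ne l}\xi^je_{k-n+j}\le(1+\gamma\kappa)e_k=\gamma e_k.
\]
On the other hand, dropping the $\beta_{k,j}$ from \eqref{rec} and using \eqref{half}, we get
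\[
\frac{v_{k+n}}\alpha\ge e_k-\gamma\sum_{j=1}^{n-1}h_je_{k-n+j}\ge\Bigl(1-\frac\gamma2\Bigr)e_k.
\]
As $0<\alpha\le1$, this proves \eqref{twosided}. The claim follows, since $e_k=0$ for $k<d$ and $e_k\ge e_d>0$ for $k\ge d$.
\end{proof}

One more comparison is needed to pass from one length to the next. In it, the unprimed word is the longer one.

\begin{Le}\label{lengths}
Let $b$ be bifix-free of length $n\ge2$, and let $b'$ consist of $n-1$ zeros. Then $\lambda_k<\lambda'_k$ for all $k\ge n-1$.
\end{Le}
\begin{proof}
Suppose that $T'>k$, that the next letter is not $0$, and that it is followed by an occurrence of $b'$ which is not overlooked. Then $T'=k+n$. Thus $f'_{k+n}\ge\alpha(L-1)a'_k$, and so $e_k=a'_k-f'_{k+n}/\alpha\le0$. By \eqref{sign}, $v_j=0$ for $j<n-1$ and $v_{n-1}=-\alpha$. All coefficients in \eqref{rec} are positive, so induction gives $v_j<0$ for every $j\ge n-1$.
\end{proof}

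\begin{proof}[Proof of Theorem \ref{main}]
Part a) was obtained in Section 2. Let $b\prec b'$, and assume first that $n=n'$. If $b$ is bifix-free, or if its smallest period $m$ is less than $d$, then Theorem \ref{special} applies.

Otherwise $d<m$, and $d$ is the smallest period of $b'$. Let $b''$ be the word of length $n$ with ones at the positions $1,d+1,2d+1,\dots$ and zeros elsewhere. Its periods are exactly the multiples of $d$ below $n$. So $b\prec b''$ is admissible of type (i), with the same $d$. All periods of $b''$ are periods of $b'$. Hence either $h''=h'$, or $b''\prec b'$ is admissible of type (ii), its first differing period being larger than $d$. By Theorem \ref{special} and part a),
\[
\lambda_k=\lambda''_k=\lambda'_k\quad(k<n+d),\qquad \lambda_k>\lambda''_k\ge\lambda'_k\quad(k\ge n+d).
\]

Now let $n<n'$. Both hazard rates vanish for $k<n$. Write $0^j$ for a run of $j$ zeros, and consider the chain of words
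\[
b,\quad 0^n,\quad 10^n,\quad 0^{n+1},\quad 10^{n+1},\quad\dots,\quad 0^{n'-1},\quad 10^{n'-1},\quad b'.
\]
The words $10^j$ are bifix-free, and the words $0^j$ have bifix indicator $(1,\dots,1)$. By the case of equal lengths and Lemma \ref{lengths}, the hazard rate at a fixed time $k$ does not increase along the chain. For $k\ge n$ it decreases strictly from $0^n$ to $10^n$.
\end{proof}

\section{Comparing all occurrences}

Both parts of Theorem \ref{counts} rest on the renewal structure of the occurrences. Part a) uses only the previously known comparison of $P_k$ and $P'_k$ for $t=0$. For dependence orderings of point processes in general, see \cite{KS}.

\begin{proof}[Proof of Theorem \ref{counts}]
a) Let $h=h'$ or $b\prec b'$. From \eqref{gf} we get $A'-A=x^n(C'-C)GG'$. For $t=0$ this is the series $D=x^n(C'-C)\hat G\hat G'$, and $D\ge0$ by Theorem \ref{main}. For general $t$, formula \eqref{thinning} gives
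\[
\sum_{k\ge0}L^kx^k\,\frac{\EE\,t^{N'_k}-\EE\,t^{N_k}}{(1-t)^2}=\frac{D}{(1-tR)(1-tR')}.
\]
The right-hand side has nonnegative coefficients as a series in $x$ and $t$. Since $t^N/(1-t)^2=\sum_{s\ge1}(s-N)_+t^{s-1}$, we conclude that $\EE(s-N_k)_+\le\EE(s-N'_k)_+$ for all integers $s\geq1$. On $\{0,\dots,k\}$, every convex function is an affine function plus a nonnegative combination of the functions $(s-\cdot)_+$. As $\EE N_k=\EE N'_k$, the inequality follows. If instead $b'\prec b$, it fails for $\varphi=(1-\cdot)_+$ and large $k$, by Theorem \ref{main} with $t=0$.

b) Put $u_j=h_{n-j}L^{-j}$ for $1\le j<n$ and $u_j=L^{-n}$ for $j\ge n$. For $s_1<\dots<s_q$ we have
\begin{equation}\label{moments}
\EE\,I_{s_1}\cdots I_{s_q}=L^{-n}\prod_{\nu=1}^{q-1}u_{s_{\nu+1}-s_\nu}.
\end{equation}
The supermodular functions $z_1z_{1+j}$ thus show that $h\le h'$ is necessary.

For $1\le i<j\le M$ let $Z^{ij}$ be the following random element of $\{0,1\}^M$. Its first $i-1$ coordinates are distributed as $(I_1,\dots,I_{i-1})$ given $I_i=1$. Its coordinates $i,\dots,j$ are $0$. The remaining ones are independent of the first and distributed as $(I'_{j+1},\dots,I'_M)$ given $I'_j=1$. We claim that every function $\varphi$ on $\{0,1\}^M$ satisfies
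\begin{equation}\label{interpolation}
\EE\varphi(I'_1,\dots,I'_M)-\EE\varphi(I_1,\dots,I_M)=L^{-n}\sum_{i<j}(u'_{j-i}-u_{j-i})\,\EE\,\Delta_{ij}\varphi(Z^{ij}).
\end{equation}
By linearity we may take $\varphi(z)=z_{s_1}\cdots z_{s_q}$. For $q\le1$ both sides vanish. For $q\geq 2$, the value $\Delta_{ij}\varphi(Z^{ij})$ is $0$ unless $(i,j)=(s_\mu,s_{\mu+1})$ for some $\mu$. In that case, by \eqref{moments}, its expectation is
\[
\prod_{\nu<\mu}u_{s_{\nu+1}-s_\nu}\prod_{\nu>\mu}u'_{s_{\nu+1}-s_\nu}.
\]
The sum over $\mu$ telescopes, which proves \eqref{interpolation}. If $h\le h'$ and $\varphi$ is supermodular, then every term on its right-hand side is nonnegative.
\end{proof}

\section{Summary of notation}

\begin{center}
\begin{tabular}{|c|l|}\hline
$L$ & number of letters\\ \hline
$b$, $n$, $h$ & pattern, its length, its bifix indicator\\ \hline
$t$, $\alpha$ & probabilities of overlooking and of noticing an occurrence; $h_n=1/\alpha$\\ \hline
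$T$ & time of the first noticed occurrence\\ \hline
$P_k$, $p_k$, $\lambda_k$ & distribution function, point probabilities and hazard rate of $T$\\ \hline
$a_k$, $f_k$ & $L^k(1-P_k)$ and $L^kp_k$, with generating functions $A$ and $x^nG$\\ \hline
$v_k$, $e_k$ & $La'_{k-1}(\lambda_k-\lambda'_k)$ and the inhomogeneous term in its recursion\\ \hline
$m$, $d$ & smallest period of $b$; smallest period not shared by $b$ and $b'$\\ \hline
$C$, $R$, $\Pi$ & series of the periods, the first returns, and the first returns before $n$\\ \hline
$\Phi_j$, $\Gamma$ & $1-x-\dots-x^j$ and $1/(1-2x+x^n)$\\ \hline
$X\sqsupseteq Y$ & $X$ is $Y$ times a series with nonnegative coefficients\\ \hline
$N_k$, $I_j$ & number of occurrences in $k$ letters; indicator of an occurrence at $j$\\ \hline
\end{tabular}
\end{center}

\end{document}
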